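\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dd}{\,{\rm d}}

\title{When reversible Markov platooning reduces the delay\\ at an unsignalized intersection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vehicles on a minor road arrive in Poisson batches and give way to a Markov modulated Poisson stream. Numerical studies show that the platoons in such a stream sometimes lengthen and sometimes shorten the delay, compared with Poisson traffic of the same flow. We prove a general criterion. Let the background process be reversible with relaxation time $\tau$, let the critical headway $T$ be constant, and let the queue under Poisson traffic be stable. Then platooning strictly reduces the mean sojourn time as soon as the mean queue length under Poisson traffic is at least $3\tau/T+\kappa$. The coefficient $3$ is best possible. The constant $\kappa$, which we do not compute, depends only on the third moment of the batch size, assumed finite. If $\tau\le T/\kappa$, platooning reduces the mean sojourn time at every load.

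We also treat consistent and inconsistent drivers who arrive one by one and whose critical headway takes finitely many values. If the Poisson capacity curve lies strictly above its tangent at the mean flow, and has positive curvature there, a threshold linear in $\tau$ again exists (with bounded phase rates in the consistent case). If the curve passes below the tangent, platooning can make a stable queue unstable.
\end{abstract}

\section{Introduction}

In a \emph{gap acceptance model}, a driver on a minor road crosses a major road once he is offered a gap of at least his \emph{critical headway} $T$. The critical headway may be constant (behavior B$_1$), drawn anew for every attempt (B$_2$, inconsistent), or drawn once per driver (B$_3$, consistent); see \cite{HW}. The basic delay formulas assume Poisson traffic on the major road, whereas real traffic moves in platoons. Formulas for bunched traffic with independent gaps go back to Tanner \cite{Tanner}, Troutbeck \cite{Troutbeck} and Cowan \cite{Cowan}.

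To allow dependent gaps, Abhishek, Boon, Mandjes and N\'u\~nez-Queija \cite{ABMN} proposed \emph{Markov platooning}, in which the major stream is a Markov modulated Poisson process (MMPP), and studied the capacity of the minor road. Abhishek, Boon and N\'u\~nez-Queija \cite{ABN} then obtained the delay transforms from the $M^X/\text{semi-Markov}/1$ queue \cite{ABBN}. In their Example~2, a two-phase stream gives slightly longer mean waiting times than Poisson traffic when the major flow is low, and shorter ones when it is high. This raises the question of when platooning helps the minor road. The transforms have to be solved numerically for each stream and do not answer it.

The usual tools for modulated queues do not answer it either. Ross's conjecture \cite{Ross}, proved by Rolski \cite{Rolski}, concerns modulation of the arrivals to the queue itself, which can only increase the mean workload. Drift formulas for the mean queue length \cite{Falin,GHH} contain the unknown distribution of the phase in an empty system. Bounding that term by its worst case loses an amount that depends on the background process, and can exceed the difference whose sign we want.

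This paper makes two contributions. The first concerns behavior B$_1$. Let $X$ be the number of vehicles on the minor road, and let $X^0$ be that number when the major stream is replaced by Poisson traffic of the same flow, assuming that this queue is stable. For every reversible background process with relaxation time $\tau$, Theorem~\ref{thm:B1} gives
\begin{equation}\label{intro}
\E[X]\le\max\Big\{\E[X^0],\ \frac{3\tau}{T}+\kappa\Big\}.
\end{equation}
Here $\kappa$ depends only on the third moment of the batch size. It does not depend on the number of phases, on their rates, or on the flow on either road. The coefficient $3$ cannot be lowered. By Little's law, platooning can therefore lengthen the mean sojourn time only while the mean queue stays below $3\tau/T+\kappa$. Above that level we bound the gain from below, and for $\tau\le T/\kappa$ there is a gain at every load. All two-phase and all birth--death background processes are reversible.

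Second, we consider B$_2$ and B$_3$ with single arrivals and finitely many values of $T$. Apart from borderline cases, and with bounded phase rates for B$_3$, a tangent to the Poisson capacity curve decides whether a threshold linear in $\tau$ exists (Theorems~\ref{thm:B2} and~\ref{thm:B3}).

Throughout, delay means the sojourn time, which includes the time at the stop line. We do not compute $\kappa$. The coefficient $3$ is optimal for the class of all reversible streams, and a particular stream may start to help earlier.

The mechanism behind \eqref{intro} is that platooning adds capacity, but also makes the service rate fluctuate. In time units of $T$, the variance of this fluctuation is at most three times the added capacity. The main work is to control the empty-queue term by the same added capacity. We do this with an energy estimate for the difference between the two systems. Estimates of this type are familiar from half-space problems in transport theory \cite{Beals}, and the spectral gap is used much as in \cite{LP}.

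Section~\ref{sec:model} describes the model and proves a general comparison of mean queue lengths. Section~\ref{sec:traffic} applies it to the three behaviors. The examples in Section~\ref{sec:examples} show that the coefficient $3$ is optimal, and that \eqref{intro} can fail without reversibility or with random critical headways.

\section{The queueing model}\label{sec:model}

We first derive an equation for the tail of the queue length. We then compare its solution with the solution for Poisson traffic.

\subsection{Model description}

Batches arrive on the minor road according to a Poisson process with rate $\lambda$. The batch size $B\ge1$ has probabilities $b_k$ and probability generating function (PGF) $B(z)$, and $\E[B^3]<\infty$. Put
\[
\ell=\lambda\E[B],\qquad r(z)=\frac{1-B(z)}{\E[B](1-z)},\qquad s(z)=\lambda(1-B(z))=\ell(1-z)r(z).
\]
Note that $r$ is a PGF. The major stream is an independent MMPP. Its background process $J$ on $\{1,\dots,N\}$ has an irreducible generator $Q$ and stationary law $\pi$. Its rates $q_i\ge0$ are not all equal and have mean $\bar q=\sum_i\pi_iq_i$. Except in Example~2, $Q$ is \emph{reversible}. The \emph{relaxation time} $\tau$ is the reciprocal of the smallest positive eigenvalue of $K=-Q$.

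As in \cite{ABN}, minor vehicles are served in order of arrival. The vehicle at the stop line leaves when its current attempt has lasted $T$ without a major vehicle passing. Each such passage starts a new attempt. We assume that $T$ takes finitely many positive values, and in all proofs we choose the unit of time so that $\E[T]=1$.

This is an $M^X/\text{semi-Markov}/1$ queue with exceptional first service, and its service times have exponential tails. Its \emph{capacity} is the departure rate when the minor road is never empty. We use the following standard facts (see \cite{Neuts,ABBN}). The queue is stable if $\ell$ is below the capacity and unstable if $\ell$ is above it. In the stable case, the number $X$ of vehicles present at an arbitrary time has a finite second moment, and the sojourn time $S$ satisfies $\E[X]=\ell\E[S]$.

A superscript $0$ refers to the system with a Poisson major stream of rate $\bar q$, that is, $N=1$ and $K=0$. This is an $M^X/G/1$ queue with service time $G^0$ and capacity $c_0=1/\E[G^0]$. We always assume that $\rho=\ell/c_0<1$, and we write
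\[
m=\E[X],\qquad n=\E[X^0],\qquad t=n/\rho\ge1 .
\]

For vectors we put $\ip xy=\sum_i\pi_ix_iy_i$ and $|x|^2=\sum_i\pi_i|x_i|^2$. Further, $\bar x=\ip\one x$, $\Pi x=\bar x\one$, and $|x|_K^2=\ip x{Kx}$ for real $x$. Symmetry, adjoints and inequalities of matrices refer to these weights. The real part of a complex symmetric matrix is its self-adjoint part. By reversibility $K$ is symmetric, and
\begin{equation}\label{gap}
|x-\Pi x|^2\le\tau|x|_K^2,\qquad |x|_K^2\le\tau|Kx|^2 .
\end{equation}
We identify a sequence $Y=(Y_k)_{k\ge0}$ with its generating function. We write $(\nabla Y)_k=Y_k-Y_{k+1}$, $(Y,Z)=\sum_k\ip{Y_k}{Z_k}$ and $\|Y\|^2=(Y,Y)$.

Let $U_k$ be the vector with entries $\P(X>k\mid J=j)$. Let $\pi_jf_k(j)$ be the rate of departures that occur in phase $j$ and leave $k$ vehicles behind. For each behavior, Section~\ref{sec:traffic} provides a symmetric matrix $C(s)$, real for real $s$, such that $C(0)\ge0$,
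\begin{equation}\label{rate}
f(z)=C(s(z))\,\nabla U(z),\qquad\text{and the capacity equals }\ip\one{C(0)\one}.
\end{equation}
The balance equation for the set $\{X>k,J=j\}$ is
\[
(KU_k+f_k)(j)=\lambda\sum_{i\le k}\P(X=i\mid J=j)\,\P(B>k-i).
\]
Its right-hand side has generating function $\ell r(\one-(1-z)U)$. Writing $s$ for $s(z)$, we obtain
\begin{equation}\label{LU}
\mathcal LU=\ell r\one,\qquad\text{where}\quad\mathcal LY=(s+K)Y+C(s)\nabla Y .
\end{equation}

Next define
\[
W_k=\sum_{i\ge k}U_i,\qquad w=W_0,\qquad\beta=U_0,\qquad H(s)=\frac{C(s)-C(0)}s .
\]
Thus $w_j=\E[X\mid J=j]$ and $\bar w=m$. At $z=1$, Equation \eqref{LU} becomes
\begin{equation}\label{Kw}
Kw+C(0)\beta=\ell\one .
\end{equation}
We have $\nabla W=U$, $(1-z)W=w-zU$ and $(1-z)U=\beta-z\nabla U$. Therefore $(1-z)\mathcal LW=(s+K)w+C(s)\beta-z\ell r\one$, and \eqref{Kw} turns this into
\begin{equation}\label{LW}
\mathcal LW=\ell r\,\big(w+H(s)\beta\big)+\ell\,\frac{1-zr}{1-z}\,\one .
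\end{equation}

\subsection{Comparison of mean queue lengths}

Put $V=C(0)-c_0I$. Then $\Delta=\ip\one{V\one}$ is the capacity gained by platooning. We write $a\lesssim b$ if $a$ is at most a constant multiple of $b$. In this subsection we assume the following, for some $D\ge1$ and $\eta>0$.
\begin{itemize}
\item[(H1)] $\Delta>0$, \ $|V\one|^2\le D\Delta$, \ and $V\ge-D(I-\Pi)$.
\item[(H2)] Either $\lambda H(s)^*H(s)\le C(0)$ whenever $|s-\lambda|=\lambda$, or $B\equiv1$ and $\re(C(s)/s)\ge-\frac12I$ whenever $\re s>0$.
\item[(H3)] On the disc $|s-\lambda|\le(1+\eta)\lambda$, the functions $C$ and $C^0$ are analytic, the norm of $H$ is $\lesssim1$, and $|H^0|\lesssim c_0$. Moreover, for $\Phi=C$ and for $\Phi=H$,
\[
|(\Phi-\Phi^0)\one|^2\lesssim\Delta,\qquad|\ip\one{(\Phi-\Phi^0)\one}|\lesssim\Delta .
\]
\item[(H4)] $c_0\lesssim1$, \ $\E[B^3]\lesssim1$, \ and $\E[(c_0G^0)^3]\lesssim1$.
\end{itemize}
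All further constants in this subsection depend only on $\eta$ and on the constants in (H3) and (H4).

\begin{proposition}\label{prop}
There is a constant $\kappa$ such that $n\ge D\tau+\kappa$ implies
\[
n-m>\frac{\Delta}{\Delta+c_0-\ell}\cdot\frac{n-D\tau-\kappa}2 .
\]
\end{proposition}

The proof needs two lemmas. The first concerns the sequence $Y^0=W^0-tU^0$. In an $M/M/1$ queue this sequence vanishes, and in general it stays bounded as $\rho\uparrow1$.

\begin{lemma}\label{lem:poisson}
We have $Y^0_0=0$, \ $t-n\lesssim1$, \ $\sup_k|Y^0_k|\lesssim\rho$, \ and $\|\nabla Y^0\|\lesssim\rho$.
\end{lemma}

\begin{proof}
Clearly $Y_0^0=n-t\rho=0$. Let $a_k$ be the probability that more than $k$ minor vehicles arrive during $G^0$. Then $a(1)=\rho$, and $\sum_k(k+1)^2a_k\lesssim\rho$ by (H4). The Pollaczek--Khinchine formula reads $\nabla U^0=(1-\rho)a/(1-a)$. It follows that
\[
\nabla Y^0=U^0-t\nabla U^0=\frac{\chi}{1-a},\qquad\chi(z)=\frac{\rho-a(z)}{1-z}-(1-\rho)(t-1)a(z).
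\]
Since $Y^0_0=0$, we have $\chi(1)=0$, that is, $(1-\rho)(t-1)=a'(1)/\rho\lesssim1$. This bounds $t-n=t(1-\rho)$. It also shows that $\chi=(1-z)\tilde\chi$ with $\sum_k|\tilde\chi_k|\le\sum_kk|\chi_k|\lesssim\rho$.

By induction, the coefficients of $1/(1-a)$ are at most $1/(1-a_0)$. Jensen's inequality gives $1-a_0=\E[e^{-\lambda G^0}]\ge1/e$. As $-Y^0_{k+1}$ is the $k$th coefficient of $\tilde\chi/(1-a)$, we get $|Y^0_{k+1}|\lesssim\rho$.

By Parseval's identity, it remains to show that $|1-a(z)|\gtrsim|1-z|$ for $|z|=1$. This is clear if $\rho\le\frac12$. If $\rho>\frac12$, then $\lambda/c_0\gtrsim1$, and $\P(c_0G^0\ge\frac12)\gtrsim1$ by the Paley--Zygmund inequality. Hence $a_1\gtrsim1$. For $0\le\omega\le\pi$,
\[
\im a(e^{i\omega})\ge a_1\omega-\omega^2\sum_kk^2a_k,\qquad\re\big(1-a(e^{i\omega})\big)\ge a_1(1-\cos\omega).
\]
We use the first bound for small $\omega$ and the second one otherwise.
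\end{proof}

The second lemma is the energy inequality.

\begin{lemma}\label{lem:energy}
For every absolutely summable sequence $Z$ in $\mathbb R^N$ and every $y\in\mathbb R^N$,
\[
2(Z,\mathcal LZ-\ell ry)\ge2\sum_k|Z_k|_K^2+\ip{Z_0}{C(0)Z_0}+\lambda|Z_0-y|^2-\ell|y|^2 .
\]
\end{lemma}

\begin{proof}
Put $Z_k=y$ for $k<0$, so that $(sZ-\ell ry)_k=\lambda\sum_ib_i(Z_k-Z_{k-i})$. Let $\mathcal D=\sum_ib_i\sum_{k\ge0}|Z_k-Z_{k+i}|^2$. By telescoping,
\begin{align*}
2(Z,sZ-\ell ry)&=\lambda\sum_ib_i\sum_{k\ge0}|Z_k-Z_{k-i}|^2-\ell|y|^2\ \ge\ \lambda\mathcal D+\lambda|Z_0-y|^2-\ell|y|^2,\\
2(Z,C(0)\nabla Z)&=\ip{Z_0}{C(0)Z_0}+(\nabla Z,C(0)\nabla Z).
\end{align*}
Since $C(s)=C(0)+sH(s)$, it suffices to prove that
\begin{equation}\label{rest}
\lambda\mathcal D+(\nabla Z,C(0)\nabla Z)+2\lambda\sum_ib_i\sum_{k\ge0}\ip{Z_k-Z_{k+i}}{(H\nabla Z)_k}\ge0 .
\end{equation}
The last term is at least $-\lambda\mathcal D-\lambda\|H\nabla Z\|^2$. In the first case of (H2), Parseval's identity now gives \eqref{rest}. In the second case, the left-hand side of \eqref{rest} is a quadratic form in $\nabla Z$ whose symbol on $|z|=1$ is $\lambda I+C(0)+2\lambda\re H(s)$. On that circle $\re(1/s)=1/(2\lambda)$ for $z\ne1$. So the symbol equals $\lambda I+2\lambda\re(C(s)/s)\ge0$.
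\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
\emph{Step 1: the difference of the two systems.} Put
\[
Z=W-tU-Y^0\one,\qquad y=w-n\one,\qquad d=\beta-\rho\one,\qquad\varepsilon^2=\ip d{C(0)d}+\lambda|d|^2 .
\]
The sequence $Z$ is summable because both queue lengths have finite second moments, and $Z_0=y-td$. Subtracting from \eqref{LU}--\eqref{LW} their Poisson versions, we find
\begin{gather}
C(0)d=-Kw-\rho V\one,\label{Cd}\\
\mathcal LZ=\ell ry+F,\qquad F=\ell r\big[Hd+\rho(H-H^0)\one\big]-(\nabla Y^0)\,(C-C^0)\one .\label{LZ}
\end{gather}

\emph{Step 2: the source $F$ is small.} Suppose that a function $\Phi$ is analytic and bounded by $1$ on the disc in (H3). Expanding it in powers of $s(z)-\lambda=-\lambda B(z)$ shows that the coefficients of $\Phi(s(z))$ have norms summing to at most $1+1/\eta$. So bounds on the disc give bounds on sums of coefficients. Note also that $\ell\lesssim\rho$ and $\ell|d|\lesssim\varepsilon$. We claim that
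\begin{equation}\label{F}
\|F\|\lesssim\varepsilon+\rho\sqrt\Delta,\qquad\sup_k\Big|\sum_{i\le k}\bar F_i\Big|\lesssim\rho\Delta+\varepsilon\sqrt\Delta .
\end{equation}
The first bound follows directly from (H3) and Lemma~\ref{lem:poisson}. For the second, pairing \eqref{Cd} with $\one$ gives $c_0\bar d=-\rho\Delta-\ip{V\one}d$. Hence, on the disc,
\[
|\ip\one{Hd}|=|\ip{(H-H^0)\one}d+H^0\bar d\,|\lesssim\rho\Delta+|d|\sqrt\Delta .
\]
Together with (H3), this handles the first term of $F$. The mean of the second term is the convolution of $\nabla Y^0$, whose partial sums are $O(\rho)$, with a sequence whose absolute sum is $O(\Delta)$. This proves \eqref{F}.

\emph{Step 3: the energy estimate.} The sequences $\bar W,\bar U,W^0,U^0$ decrease to zero. So $\bar Z$ has total variation at most $m+t\bar\beta+2n$. This is $\lesssim m+n$, because $\bar\beta\le\min\{1,m\}$ and $t-n\lesssim1$. We split $Z_k$ into $Z_k-\Pi Z_k$ and $\Pi Z_k$. Using \eqref{gap} for the first part and summation by parts for the second, we obtain, for some constant $\gamma_1$,
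\[
2(Z,F)\le2\sum_k|Z_k|_K^2+\gamma_1\Big[\tau(\varepsilon^2+\rho^2\Delta)+(m+n)\big(\rho\Delta+\varepsilon\sqrt\Delta\big)\Big].
\]
By \eqref{Cd} and $t\rho=n$, the boundary terms in Lemma~\ref{lem:energy} are
\begin{align*}
\ip{Z_0}{C(0)Z_0}+\lambda t^2|d|^2-\ell|y|^2
&=(c_0-\ell)|y|^2+\ip y{Vy}+2n\ip y{V\one}+2t|w|_K^2+t^2\varepsilon^2\\
&=(c_0-\ell)|y|^2+\ip w{Vw}-n^2\Delta+2t|w|_K^2+t^2\varepsilon^2 .
\end{align*}
Here $\ip w{Vw}\ge-D\tau|w|_K^2$, by (H1) and \eqref{gap}. Lemma~\ref{lem:energy} therefore yields
\begin{equation}\label{energy}
(2t-D\tau)|w|_K^2+t^2\varepsilon^2\le n^2\Delta+\gamma_1\Big[\tau(\varepsilon^2+\rho^2\Delta)+(m+n)\big(\rho\Delta+\varepsilon\sqrt\Delta\big)\Big].
\end{equation}
Next, set $z=1$ in \eqref{LZ} and pair with $\one$. This gives $\ip\one{C(0)Z_0}=\ell\bar y+\bar F(1)$, or, by \eqref{Cd},
\begin{equation}\label{mean}
(c_0-\ell)(m-n)+m\Delta=\bar F(1)-\ip{w-m\one}{V\one}.
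\end{equation}
So far we have made no assumption on $n$ or $\tau$.

\emph{Step 4: conclusion.} Let $n\ge D\tau+\kappa$ with $\kappa\ge\max\{1,4\gamma_1\}$, and put $\sigma=\max\{1,m/n\}$. Then $\tau\le n\le t$ and $2t-D\tau\ge n$. In \eqref{energy} we use
\[
\gamma_1\tau\varepsilon^2\le\tfrac14t^2\varepsilon^2,\qquad\gamma_1(m+n)\varepsilon\sqrt\Delta\le\tfrac14t^2\varepsilon^2+4\gamma_1^2\sigma^2\Delta .
\]
This leaves
\[
n|w|_K^2+\tfrac12n^2\varepsilon^2\le\sigma^2\Delta\,(n^2+\gamma_2n),
\]
with $\gamma_2$ independent of $\kappa$. In particular $\varepsilon\lesssim\sigma\sqrt\Delta$, so \eqref{F} gives $|\bar F(1)|\le\gamma_3\sigma\Delta$. By \eqref{gap} and (H1),
\[
|\ip{w-m\one}{V\one}|\le\sigma\Delta\sqrt{D\tau(n+\gamma_2)}\le\tfrac12\sigma\Delta\,(n+D\tau+\gamma_2).
\]
If we also take $\kappa>\gamma_2+2\gamma_3$, then \eqref{mean} implies
\[
(c_0-\ell)(m-n)+m\Delta<\tfrac12\sigma\Delta\,(n+D\tau+\kappa)\le\sigma n\Delta .
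\]
If $m\ge n$, the left-hand side is at least $m\Delta=\sigma n\Delta$, which is impossible. So $\sigma=1$, and the first inequality rearranges to the assertion.
\end{proof}

\section{Applications to road traffic}\label{sec:traffic}

We now find $C(s)$ and check (H1)--(H4) for each behavior. The capacity under Poisson traffic of rate $x$ is denoted by $c(x)$, so that $c_0=c(\bar q)$. For B$_1$, B$_2$ and B$_3$ it equals, respectively (see \cite{ABMN}),
\[
c_T(x)=\frac x{e^{xT}-1},\qquad c_{\rm inc}(x)=\frac{x\,\E[e^{-xT}]}{1-\E[e^{-xT}]},\qquad c_{\rm con}(x)=\frac x{\E[e^{xT}]-1}.
\]
We put $v(x)=c(x)-c_0$ and $R(x)=v(x)-c'(\bar q)(x-\bar q)$. Thus $R$ is the height of the capacity curve above its tangent at $\bar q$.

The matrix $A=K+\diag(q_i)$ is symmetric and positive definite. The entry $[e^{-uA}]_{ij}$ is the probability that, starting from phase $i$, no major vehicle passes during a time $u$ and the phase is then $j$. Let $\nu$ be the probability measure on the spectrum of $A$ with $\ip\one{h(A)\one}=\int h\dd\nu$ for all functions $h$. Since $A\one=(q_i)_i$, it has mean $\bar q$ and positive variance.

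Consider B$_1$ or B$_2$. Let $\pi_j\psi_k(j)$ be the rate of attempts that start in phase $j$ with $k+1$ vehicles present. The number of minor arrivals during a time $u$ has PGF $e^{-us(z)}$. Counting the time spent in attempts and the successful attempts, and using reversibility, we get
\[
\nabla U=\E\Big[\int_0^Te^{-u(A+s)}\dd u\Big]\psi,\qquad f=\E\big[e^{-T(A+s)}\big]\psi .
\]
Eliminating $\psi$ gives the first part of \eqref{rate}, with
\begin{equation}\label{cA}
C(s)=c(A+s)\qquad\text{for B$_1$ and B$_2$.}
\end{equation}
The same count for a minor road that is never empty, with $s=0$ and with $\one$ in place of $\nabla U$, gives the second part. In particular $V=v(A)$ and $\Delta=\int R\dd\nu$. The next lemma reduces the matrix inequality in (H1) to a scalar one.

\begin{lemma}\label{lem:scalar}
If $D+v>0$ and $v^2\le(D+v)R$ on $[0,\infty)$, then $v(A)\ge-D(I-\Pi)$.
\end{lemma}

\begin{proof}
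We have
\[
\frac D{D+v}=1-\frac vD+\frac{v^2}{D(D+v)}\le1-\frac{v-R}D ,
\]
and $\int(v-R)\dd\nu=0$. Hence $\ip\one{(D+v(A))^{-1}\one}\le1/D$. By the Cauchy--Schwarz inequality, $D\bar y^2\le\ip y{(D+v(A))y}$ for all real $y$, which is the claim.
\end{proof}

\subsection{B$_1$ (Constant critical gap)}

\begin{theorem}\label{thm:B1}
Consider behavior B$_1$. There is a constant $\kappa$, depending only on $\E[B^3]$, with the following properties for every reversible MMPP with non-constant rates and every load $\rho<1$.
\begin{itemize}
\item[(i)] If $\E[X^0]\ge3\tau/T+\kappa$, then $\E[S]<\E[S^0]$. More precisely, $\Delta>0$ and
\[
\E[X^0]-\E[X]>\frac{\Delta}{2(\Delta+c_0-\ell)}\Big(\E[X^0]-\frac{3\tau}T-\kappa\Big).
\]
\item[(ii)] If $\tau\le T/\kappa$, then $\E[S]<\E[S^0]$.
\item[(iii)] In all cases,
\[
\E[X]\le\max\Big\{\E[X^0],\frac{3\tau}T+\kappa\Big\},\qquad
\E[S]\le\max\Big\{\E[S^0],\Big(\frac{3\tau}T+\kappa\Big)\E[G^0]\Big\}.
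\]
\end{itemize}
For every batch size distribution and every $\kappa$, (i) and (iii) become false if $3$ is replaced by a smaller number.
\end{theorem}

\begin{proof}
The last statement is proved in Example~1. With $T=1$ we have $1/c(x)=\int_0^1e^{xu}\dd u$. Put $g=c'/c$. Then $-g(x)$ is the mean of the law on $[0,1]$ with density proportional to $e^{xu}$, so $\frac12\le-g\le1$ on $[0,\infty)$. Direct differentiation gives
\[
(e^x-1)^3(3c''+c')=(2x-5)e^{2x}+4(x+1)e^x+1=\sum_{k\ge4}\big((k-5)2^k+4k+4\big)\frac{x^k}{k!},
\]
and all these coefficients are positive. Since $c(0)=1$ and $c'(0)=-\frac12$, we have on $[0,\infty)$
\begin{equation}\label{cfacts}
\tfrac12c\le-c'\le c\le1,\qquad|c'|\le\tfrac12,\qquad c''\ge\tfrac13|c'| .
\end{equation}

\emph{Condition (H1) with $D=3$.} In $R(x)=\int_{\bar q}^x(c'(\xi)-c'(\bar q))\dd\xi$ we substitute $u=|v(\xi)|$. By \eqref{cfacts}, $|c'(\xi)-c'(\bar q)|\ge u/3$. For $\xi<\bar q$ we use $|c'(\xi)|\le\frac12$, and for $\xi>\bar q$ we use $|c'(\xi)|\le\frac12-\frac u3$. This gives
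\[
R(x)\ge\int_0^{v}\frac{2u}3\dd u=\frac{v^2}3\quad(x<\bar q),\qquad
R(x)\ge\int_0^{|v|}\frac{2u}{3-2u}\dd u\ge\frac{v^2}{3-|v|}\quad(x>\bar q).
\]
The last step holds because $2u/(3-2u)\ge(6u-u^2)/(3-u)^2$. In both cases $v^2\le3R$ and $v^2\le(3+v)R$. So $\Delta>0$ and $|V\one|^2=\int v^2\dd\nu\le3\Delta$, and Lemma~\ref{lem:scalar} completes (H1).

\emph{Condition (H2).} We have $-c'(\zeta)=\int_0^1ue^{\zeta u}\dd u\big/\big(\int_0^1e^{\zeta u}\dd u\big)^2$. If $|\im\zeta|\le1$, then $|\int_0^1e^{\zeta u}\dd u|\ge\cos(\frac12)\int_0^1e^{u\re\zeta}\dd u$, and so $|c'(\zeta)|\le\frac43|c'(\re\zeta)|$. Since $\lambda\le1$, it follows for $x\ge0$ and $|s-\lambda|=\lambda$ that
\[
\lambda\Big|\int_0^1c'(x+us)\dd u\Big|^2\le\tfrac{16}9c'(x)^2\le\tfrac89c(x).
\]
Applied to the eigenvalues of $A$, this is the first case of (H2).

\emph{Condition (H3) with $\eta=1$.} The function $g(\zeta)=1/\zeta-1/(1-e^{-\zeta})$ is analytic and bounded on the strip $|\im\zeta|\le4$. Hence $|c(x+\zeta)|\lesssim c(x)$ for $x\ge0$ and $|\zeta|\le4$. Let $|s|\le3$, and let $h(x)$ be either $c(x+s)$ or $\int_0^1c'(x+us)\dd u$. By Cauchy's estimates and \eqref{cfacts},
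\[
|h|+|h'|+|h''|\lesssim c\le2|c'|\le6c''\qquad\text{on }[0,\infty).
\]
Therefore $|h(x)-h(\bar q)|^2\lesssim v(x)^2\le3R(x)$ and $|h(x)-h(\bar q)-h'(\bar q)(x-\bar q)|\lesssim R(x)$. Integration against $\nu$ gives (H3) with absolute constants.

\emph{Condition (H4).} A vehicle that reaches the stop line at time $u$ leaves at the first time $u'\ge u+1$ for which $(u'-1,u')$ contains no major vehicle. This time is nondecreasing in $u$. Under Poisson traffic, the remaining service time at any instant is thus stochastically at most $G^0$. By Markov's inequality $\P(c_0G^0>2k)\le2^{-k}$, which gives (H4). Proposition~\ref{prop} now proves (i).

\emph{Proof of (iii).} By the same monotonicity, adding batches makes no vehicle leave earlier. So $\E[S]$ and $\E[X]$ are nondecreasing in $\lambda$. If $n\ge3\tau+\kappa$, we use (i). Otherwise we increase $\lambda$ until $n=3\tau+\kappa$, which is possible because $n$ is continuous and tends to infinity as $\rho\uparrow1$. At that load, (i) gives $\E[X]<3\tau+\kappa$ and $\E[S]<\E[S^0]=t\,\E[G^0]$. Since $t-n\lesssim1$, (iii) follows after enlarging $\kappa$.

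\emph{Proof of (ii).} Here we need $\bar F(1)$ exactly. Since $H(0)=g(A)C(0)$ and $\nabla Y^0(1)=0$, Equations \eqref{LZ} and \eqref{Kw} give
\begin{equation}\label{F1}
\bar F(1)=\ell^2\int\big(g-g(\bar q)\big)\dd\nu-\ell\,\ip{Kw}{(g(A)-g(\bar q))\one}.
\end{equation}
The partial fraction expansion of $g$ yields
\[
|g'(x)|\le\sum_{k\ge1}\frac{2\,|4\pi^2k^2-x^2|}{(4\pi^2k^2+x^2)^2}\le\frac1{12}.
\]
Moreover $|g''|\le|g'|$, because $-g'$ and $-g''$ are the variance and the third central moment of a law on $[0,1]$. With $\delta=|x-\bar q|$, these facts and \eqref{cfacts} imply
\[
|g'(x)-g'(\bar q)|\le\frac{1-e^{-\delta}}{12},\qquad
|c'(x)-c'(\bar q)|\ge|c'(\bar q)|(1-e^{-\delta/3})\ge\frac{c_0(1-e^{-\delta})}6 .
\]
Integrating from $\bar q$ to $x$, we obtain
\[
c_0\,|g(x)-g(\bar q)-g'(\bar q)(x-\bar q)|\le\tfrac12R(x),\qquad R(x)\gtrsim c_0\min\{\delta,\delta^2\}.
\]
So the first term in \eqref{F1} is at most $\rho\Delta/2$. Since $c_0(1+\bar q)\lesssim1$, we also have $\ell^2x(g(x)-g(\bar q))^2\le c_0^2(1+\bar q)\min\{\delta,\delta^2\}\lesssim R(x)$. As $K\le A$, the Cauchy--Schwarz inequality shows that the second term in \eqref{F1} is $O(|w|_K\sqrt\Delta)$.

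Suppose now that $m\ge n$, so that also $m\ge\rho$. If $\tau$ is below a suitable constant, then \eqref{energy} and $t\ge1$ give $\varepsilon\lesssim m\sqrt\Delta$. By \eqref{Cd} and $0\le C(0)\le I$, we get $|Kw|\le\varepsilon+\rho\sqrt{3\Delta}\lesssim m\sqrt\Delta$. Hence $|w|_K\lesssim m\sqrt{\tau\Delta}$ by \eqref{gap}. Equation \eqref{mean} now yields
\[
m\Delta\le\tfrac12\rho\Delta+O(\sqrt\tau)\,m\Delta .
\]
This is impossible for $\tau\le1/\kappa$ if $\kappa$ is large enough. Hence $m<n$.
\end{proof}

\subsection{B$_2$ (Inconsistent behavior)}

For a random critical headway the capacity curve need not be convex, and the outcome depends on its shape.

\begin{theorem}\label{thm:B2}
Consider behavior B$_2$ with single arrivals, where $T$ takes finitely many positive values. Fix $\bar q>0$.
\begin{itemize}
\item[(a)] Suppose that $c''(\bar q)>0$ and that $R(x)>0$ for all $x\in[0,\infty)\setminus\{\bar q\}$. Then there is a constant $\kappa$, depending only on $\bar q$ and the law of $T$, with the following property. For every reversible MMPP with non-constant rates and mean rate $\bar q$, and every $\rho<1$,
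\[
\E[X^0]\ge\kappa\,(1+\tau/\E[T])\quad\Longrightarrow\quad\E[S]<\E[S^0].
\]
\item[(b)] If $R(x)<0$ for some $x\ge0$, then some two-phase MMPP with mean rate $\bar q$ gives a capacity below $c_0$. Its queue is unstable for all $\rho<1$ close enough to $1$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Constants may now depend on $\bar q$ and the law of $T$, so (H4) holds. Since $c(x)\to0$ as $x\to\infty$, the assumption forces $c'(\bar q)<0$. Hence $R(x)\gtrsim\min\{\delta,\delta^2\}$, where $\delta=|x-\bar q|$. As $v$ is bounded and smooth, $v^2\lesssim R$. So Lemma~\ref{lem:scalar} applies, and (H1) holds, for a large enough $D$.

Under Poisson traffic of rate $x$, the service time has Laplace--Stieltjes transform $\tilde G=c(x+s)/(c(x+s)+s)$; see \cite[Section~3]{ABMN}. For $\re s>0$ we have $|\tilde G|<1$, and so
\begin{equation}\label{passive}
\re\frac{c(x+s)}s=\re\frac{\tilde G}{1-\tilde G}\ge-\frac12 .
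\end{equation}
This is the second case of (H2).

Let $\Omega_\eta$ be the disc $|s-c_0|\le(1+\eta)c_0$. It contains the disc in (H3). The set $[0,\infty)+\Omega_0$ meets the imaginary axis only at $0$, where $c$ has a removable singularity, and $c$ tends to zero at the right end of every horizontal strip. For small $\eta$, the function $x\mapsto c(x+s)$ and its first two derivatives are therefore bounded, uniformly in $x\ge0$ and $s\in\Omega_\eta$. With $\Gamma=\int\min\{\delta,\delta^2\}\dd\nu$, Taylor's formula gives on $\Omega_\eta$
\begin{equation}\label{reg}
C\text{ and }C^0\text{ are bounded},\qquad|(C-C^0)\one|^2\lesssim\Gamma,\qquad|\ip\one{(C-C^0)\one}|\lesssim\Gamma .
\end{equation}
On the boundary of $\Omega_\eta$ we have $|s|\ge\eta c_0$, so the maximum principle gives the same bounds for $H$. As $\Gamma\lesssim\Delta$, (H3) holds, and Proposition~\ref{prop} applies.

(b) Take the rates $x$ and $(\bar q-px)/(1-p)$, with stationary probabilities $p$ and $1-p$. As $\tau\to\infty$ we have $K\to0$, and $C(0)\to\diag(c(q_i))$. Hence $\Delta\to pR(x)+O(p^2)$, which is negative for small $p$.
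\end{proof}

\subsection{B$_3$ (Consistent behavior)}

\begin{theorem}\label{thm:B3}
Theorem~\ref{thm:B2} also holds for behavior B$_3$, with $c=c_{\rm con}$, provided that in part (a) the constant $\kappa$ may also depend on an upper bound $q_{\max}$ for the rates $q_i$.
\end{theorem}

\begin{proof}
Here $C(s)$ is no longer a function of $A$. Put
\[
C_T=c_T(A+s),\qquad M_T=C_T+s+K,\qquad M=\big(\E[M_T^{-1}]\big)^{-1},\qquad C=M-s-K .
\]
The proofs of \eqref{passive} and \eqref{reg} apply to each $c_T$ and $C_T$.

\emph{The inverses exist and are bounded.} Let $P=I+K$ and $\hat M_T=P^{-1/2}M_TP^{-1/2}$. This matrix is bounded and Lipschitz on $\Omega_\eta$, for small $\eta$. The function $c_T$ is convex with slope in $[-\frac12,0)$, and $A-q_{\max}\le K$. Hence $c_T(A)\ge c_T(q_{\max})-K/2$, so $\hat M_T\gtrsim I$ at $s=0$. For $\re s>0$, \eqref{passive} gives
\begin{equation}\label{sector}
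\re(M_T/s)\ge\Sigma,\qquad\Sigma=\tfrac12I+\re(1/s)K .
\end{equation}
On $\Omega_0\setminus\{0\}$ we have $\re(1/s)\ge1/(2c_0)$. After decreasing $\eta$, we can thus find for each $s\in\Omega_\eta$ a number $\omega$ with $|\omega|=1$ and $\re(\omega\hat M_T)\gtrsim I$ for all $T$. For bounded matrices this property passes to averages and, with $\bar\omega$, to inverses. So $M$ exists, and $\hat M_T$, $\hat M=P^{-1/2}MP^{-1/2}$ and their inverses are bounded on $\Omega_\eta$. The same holds for the scalars $M_T^0$ and $M^0$.

\emph{Equation \eqref{rate}.} Write $\nabla U=\E[\phi_T]$, where $\phi_T$ is the part of $\nabla U$ in which the first vehicle has critical headway $T$, divided by the probability of that value. By the count leading to \eqref{cA}, the corresponding departure rates are $C_T\phi_T$. Balance for these states says that $M_T\phi_T$ is the generating function of the rates of service starts, which does not depend on $T$. Hence $M_T\phi_T=M\nabla U$, and $f=\E[C_T\phi_T]=C\nabla U$. The capacity follows as before.

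\emph{The bounds \eqref{reg}.} Let $\Theta_T=M_T^{-1}M$. Then $\E[\Theta_T]=I$, and averaging $M=M_T\Theta_T$ gives $C=\E[C_T\Theta_T]$. Since $\Theta_TP^{-1/2}=P^{-1/2}\hat M_T^{-1}\hat M$ is bounded, so is $CP^{-1/2}$, and by symmetry so is $P^{-1/2}C$. Therefore $\Theta_T=I+M_T^{-1}(C-C_T)$ is bounded, and hence $C$ is bounded.

Put $\xi_T=(C_T-C_T^0)\one$ and $\xi=(C-C^0)\one$. For any vector $y$ we have $\ip\one{My}=\ip{M_T^0\one+\xi_T}{\Theta_Ty}$. Dividing by $M_T^0$ and averaging gives the first of the identities
\[
\ip\xi y=\E\Big[\frac{M^0}{M_T^0}\ip{\xi_T}{\Theta_Ty}\Big],\qquad
\Theta_T\one=\frac{M^0}{M_T^0}\one+M_T^{-1}\Big(\xi-\frac{M^0}{M_T^0}\xi_T\Big).
\]
The second is checked by applying $M_T$. The first identity shows that $|\xi|^2\lesssim\Gamma$. Taking $y=\one$ and inserting the second shows that $|\ip\xi\one|\lesssim\Gamma$.

\emph{Conditions (H1)--(H4).} At $s=0$ and for real $y$, the Cauchy--Schwarz and Jensen inequalities give
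\[
\ip y{My}=\E\big[\ip{\Theta_Ty}{(C_T+K)\Theta_Ty}\big]\ge\ip y{(\E[C_T^{-1}])^{-1}y}+\ip y{Ky}.
\]
This is the series--parallel inequality of \cite{AD}. It says that $C(0)\ge c_{\rm con}(A)$, so $V\ge v(A)$ and $\Delta\ge\int R\dd\nu\gtrsim\Gamma$. Now (H1) and (H3) follow from Lemma~\ref{lem:scalar} and \eqref{reg}, and (H4) is again clear.

For an invertible matrix $Y$, the inequality $\re Y\ge\Sigma$ holds if and only if $\Sigma^{1/2}Y^{-1}\Sigma^{1/2}-\frac12I$ has norm at most $\frac12$. This condition is convex in $Y^{-1}$. So \eqref{sector} also holds for $M$, which means that $\re(C/s)\ge-\frac12I$. This is (H2), and Proposition~\ref{prop} proves (a). The proof of (b) is unchanged.
\end{proof}

\section{Examples}\label{sec:examples}

We end with three examples that mark the limits of Theorem~\ref{thm:B1}.

\subsection{Example 1: the coefficient $3$ is optimal}

Take behavior B$_1$ with $T=1$ and any batch size distribution. Let there be two equally likely phases with rates $0$ and $2\bar q$, so that $K=(I-\Pi)/\tau$. Setting $z=1$ in \eqref{LW} and pairing with $\one$ gives
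\[
\ip w{(C(0)-\ell)\one}=\ell\big(1+r'(1)+\ip\one{c'(A)\beta}\big)\ge0,
\]
because $|c'|\le\frac12$ and $|\beta|\le1$. With $h=(I-\Pi)C(0)\one$, this and \eqref{Kw} imply
\[
(c_0+\Delta-\ell)\,m\ge-\ip wh=\tau\ip{C(0)\beta}h=\tau\big(|h|^2-\ip{\one-\beta}{C(0)h}\big).
\]
Here $\one-\beta$ has entries in $[0,1]$, and $\ip{\one-\beta}{C(0)\one}=c_0+\Delta-\ell$.

Fix $\alpha\in(0,3)$. Let $\tau\to\infty$, and choose $\lambda$ so that $n=\alpha\tau$. Then $\ell\to c_0$ and $C(0)\to\diag(1,c(2\bar q))$. Moreover $h\to(h_1,-h_1)$ and $\Delta\to\Delta_\infty$, where
\[
h_1=\frac{1-c(2\bar q)}2,\qquad\Delta_\infty=\frac{1+c(2\bar q)}2-c(\bar q).
\]
It follows that $\limsup\ip{\one-\beta}{C(0)h}\le h_1\Delta_\infty$, and so
\[
\liminf_{\tau\to\infty}\frac m\tau\ge\frac{h_1^2}{\Delta_\infty}-h_1 .
\]
Since $c(x)=1-x/2+x^2/12+O(x^4)$, we have $h_1\sim\bar q/2$ and $\Delta_\infty\sim\bar q^2/12$ as $\bar q\downarrow0$. The right-hand side thus tends to $3$. For a small enough $\bar q$ and all large $\tau$, we conclude that $\E[X]>\E[X^0]=\alpha\tau$, and hence $\E[S]>\E[S^0]\ge\alpha\tau\E[G^0]$. This rules out every coefficient smaller than $\alpha$, whatever the value of $\kappa$, and completes the proof of Theorem~\ref{thm:B1}.

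\subsection{Example 2: the role of reversibility}

Take behavior B$_1$ with $T=1$ and any $\bar q>0$. For any irreducible $Q$, the major vehicles that are followed by a gap of at least $k$ pass at rate $\ip\one{Ae^{-kA}\one}$. Summing over $k\ge1$ shows that the capacity is still $\ip\one{c(A)\one}$.

Let $J$ move around a cycle of $N\ge3$ phases, in one direction, at rate $\omega N/(2\pi)$. Let $q_j=\bar q+\delta\cos(2\pi j/N)$. The vector $(e^{2\pi ij/N})_j$ is an eigenvector of $K$, and its eigenvalue $\mu$ tends to $-i\omega$ as $N\to\infty$. Expanding the resolvent of $A$ in $\delta$ gives
\[
\Delta=\frac{\delta^2}2\,\re\frac{c(\bar q+\mu)-c(\bar q)-\mu c'(\bar q)}{\mu^2}+O(\delta^3).
\]
As $N\to\infty$, this real part tends to $(c(\bar q)-\re c(\bar q+i\omega))/\omega^2$. For $\omega=2\pi k+\pi/2$ we have $\re c(\bar q+i\omega)=(\omega e^{\bar q}-\bar q)/(1+e^{2\bar q})$, which exceeds $c(\bar q)$ for large $k$. Choosing $k$, then $N$, and then $\delta$, we obtain $\Delta<0$. A non-reversible stream can therefore make the queue unstable at a load $\rho<1$.

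\subsection{Example 3: random critical headways}

Put $m_k=\E[T^k]$. A Taylor expansion and the identity $c_{\rm inc}(x)=c_{\rm con}(-x)-x$ give
\[
c_{\rm inc}''(0)=c_{\rm con}''(0)=\frac{3m_2^2-2m_1m_3}{6m_1^3}.
\]
In Example~2 of \cite{ABN}, $T$ equals $5$ or $25$ seconds, with probabilities $0.9$ and $0.1$. Then $3m_2^2=21675$ and $2m_1m_3=23450$, so both capacity curves are strictly concave near zero. For small $\bar q$, part (b) of Theorems~\ref{thm:B2} and~\ref{thm:B3} applies, and no bound of the form \eqref{intro} is possible.

For large $\bar q$, part (a) applies to every law of $T$ with finitely many positive values. Indeed, each of the two curves is asymptotic to a positive multiple of $xe^{-xT_*}$, where $T_*$ is the smallest or the largest value of $T$, and this relation may be differentiated. So $c''>0$ beyond some point $x_0$. As $\bar q\to\infty$, the tangent at $\bar q$ tends to zero uniformly on $[0,x_0]$, where $c$ is bounded away from zero. The curve then lies strictly above this tangent at every point other than $\bar q$.

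\end{document}
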